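# Exact tails and convergent bounds for fluid queues with temporary assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two infinite fluid buffers with independent inputs share a fixed output capacity, all of which goes to Buffer 1 while its level exceeds a threshold. For ON-OFF inputs, Latouche, Nguyen and Palmowski bound the tail of the stationary level $Y$ of Buffer 2 between two multiples of an exponential. We sharpen this result for general finite-state Markovian inputs, assuming stability and non-degenerate rates.

We prove that $P(Y>y)\sim Cy^{-\kappa}e^{-\eta y}$ with $C>0$, where an explicit criterion decides whether $\kappa$ is $0$, $1/2$ or $3/2$. We then construct sequences of lower and upper bounds for $P(Y>y)$ whose relative gap tends to zero geometrically, uniformly in $y\ge0$. The same construction determines $C$.

## 1 Introduction

Fluid queues describe processors and communication links on time scales at which individual tasks are no longer visible. When two streams compete for one server, a simple way to protect the more urgent one is to split the capacity in fixed proportions, and to suspend the split while the urgent backlog is too large. The cost to the other stream is measured by the tail of its workload.

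Aggarwal *et al.* [2] study a processor that switches between two ON-OFF streams at a threshold, and Mahabhashyam *et al.* [16] let the streams share the processor below the threshold. Latouche, Nguyen and Palmowski [14] feed each buffer with $N$ exponential ON-OFF sources and determine the stationary distribution of Buffer 1. Their main theorem concerns the stationary level $Y$ of Buffer 2, and reads

$$K_*e^{-\eta y}\le P(Y>y)\le K^*e^{-\eta y},\tag{1}$$

where $\eta$ solves an effective bandwidth equation.

Bean and O'Reilly [7] express the stationary distribution of a fluid driven by another fluid through an operator Riccati equation. Bean *et al.* [6] discretize these operators and apply them to the present system, after removing the effect of the threshold on Buffer 1. Matrix formulas are obtained in [9] for special models in which the rates of the second fluid do not depend on the first level. Miyazawa [17] bounds decay rates in Markov-modulated fluid networks without thresholds. We know of no sharpening of (1) for the threshold model itself.

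We improve (1) in two ways. Both results hold for independent finite-state Markovian inputs under the stability and non-degeneracy assumptions (A1)–(A3) below, which cover the infinite-buffer model of [14].

* Theorem 1 gives $P(Y>y)\sim Cy^{-\kappa}e^{-\eta y}$, with an exponentially small relative error if $\kappa=0$, and a complete asymptotic expansion if $\kappa=1/2$ or $3/2$. All three cases occur already for $N=1$. In the last two, (1) cannot hold with $0<K_*\le K^*<\infty$, whatever the exponent.
* Theorem 2 gives, for each $n$, lower and upper bounds on $P(Y>y)$ which differ by at most $Kq^nP(Y>y)$, where $K$ and $q<1$ do not depend on $n$ or $y\ge 0$. The bounds are obtained from the known distribution of Buffer 1 and from finite matrices, by integration and Laplace inversion. We do not study their numerical cost.

Several ingredients have precedents. The three exponents are familiar from priority and tandem queues [1, 18], and three types of tail also arise for fluid driven by an $M/M/c$ queue [15]. The form of $\eta$ reflects the known effective bandwidth of a departure process [12]. The jump chain on boundary states comes from [14], and the leading square-root singularity of the first return matrix is studied in [8]. Identity (10) with $k=0$ is Beneš's formula [11]. Describing a maximum by moments of level crossings is Rice's method [5], and a finite-matrix analogue of our kernel $M$ appears in [9, Section 2.1]. Polynomial bounds on a probability from finitely many moments are classical [3, 19].

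Section 2 sets out the model. In Section 3 we analyze the capacity that Buffer 1 leaves to Buffer 2. The asymptotics are proved in Section 4 and the bounds in Section 5. Section 6 specializes the results to ON-OFF inputs.

## 2 Reference model

For $k=1,2$, let $\varphi_k$ be independent irreducible Markov chains on finite sets $\mathcal S_k$, with generators $T_k$. In phase $i$, Buffer $k$ receives fluid at rate $a_k(i)\ge0$. We write $A_k=\operatorname{diag}(a_k)$ and $F_k(t)=\int_0^ta_k(\varphi_k(t'))\,dt'$, and denote the mean input rate by $\bar a_k$. The threshold is $x^*>0$ and the capacity is $c=c_1+c_2$, with $c_1,c_2>0$. We assume throughout that

* **(A1)** $\min a_1<c_1$, $\max a_1>c$, and $a_1$ takes neither of the values $c_1$ and $c$;
* **(A2)** $a_2$ is not constant;
* **(A3)** $\bar a_1+\bar a_2<c$.

When Buffer 1 has level $x$ and phase $i$, the capacity offered to Buffer 2 is

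$$b(x,i)=\begin{cases}c-\min\{a_1(i),c_1\},&x=0,\\ c_2,&0<x<x^*,\\ \min\{c_2,(c-a_1(i))^+\},&x=x^*,\\ 0,&x>x^*.\end{cases}$$

This is the rule of [14], up to a convention at isolated instants which makes the rates right-continuous in time. Let $X$ be the level of Buffer 1, and put $W=(X,\varphi_1)$ and $B(t)=\int_0^tb(W(t'))\,dt'$. Then

$$X(t)=X(0)+F_1(t)-ct+B(t).\tag{2}$$

Buffer 2 is driven by the Markov process $Z=(W,\varphi_2)$. Its net rate in state $z=(w,j)$ is $r(z)=a_2(j)-b(w)$, and its net input is $S(t)=F_2(t)-B(t)$. Under $P$, the process $Z$ is stationary and indexed by $t\in\mathbb R$. Subscripts, as in $P_w$ and $P_z$, indicate a fixed initial state. By (2) and (A3), $S(t)\to\mp\infty$ as $t\to\pm\infty$, and the stationary level of Buffer 2 is

$$Y=\sup_{t\le0}\,(-S(t)).$$

We set $r^-=\max\{-r,0\}$, $\mathcal W=[0,x^*]\times\mathcal S_1$ and $\mathcal Z=\mathcal W\times\mathcal S_2$. Note that $r^-$ vanishes outside $\mathcal Z$. The letters $K$ and $\delta$ denote positive constants which may change from line to line.

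We use the following standard facts on Markov additive processes [4, Chapter XI]. We have
$$E_j[e^{\theta F_k(t)};\varphi_k(t)=j']=[e^{(T_k+\theta A_k)t}]_{jj'}.$$
For real $v$, the matrix $T_k+vA_k$ has a simple dominant eigenvalue $\Lambda_k(v)$. The image $h_k^v$ of $\mathbf 1$ under its spectral projection is a positive eigenvector, and both are analytic in $v$. Moreover, $\Lambda_k(0)=0$, $\Lambda_k'(0)=\bar a_k$ and $\Lambda_k'(\infty)=\max a_k$. Since $a_k$ is not constant, $\Lambda_k''>0$.

The function $\psi(v)=\Lambda_1(v)-cv$ therefore has a unique minimizer $v^*>0$. Put
$$s^*=-\psi(v^*)>0,\qquad \psi_*(v)=\psi(\min\{v,v^*\}).$$
The convex function $\psi_*+\Lambda_2$ vanishes at $0$, has negative slope there, and tends to infinity. We define $\eta$ as its unique positive zero:

$$\psi_*(\eta)+\Lambda_2(\eta)=0.\tag{3}$$

There are three cases.

| Case | Criterion | Position of $\eta$ | $\kappa$ |
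|---|---|---|---|
| (i) | $\Lambda_2(v^*)>s^*$ | $\eta<v^*$ | $0$ |
| (ii) | $\Lambda_2(v^*)=s^*$ | $\eta=v^*$ | $1/2$ |
| (iii) | $\Lambda_2(v^*)<s^*$ | $\eta>v^*$ | $3/2$ |

We write $v_0=\min\{\eta,v^*\}$ and $s_0=\Lambda_2(\eta)=-\psi(v_0)$.

**Lemma 1.** *For $k=1,2$, real $v$ and $\epsilon>0$, there are $K,\delta>0$ such that $\|e^{(T_k+\theta A_k)t}\|\le Ke^{(\Lambda_k(v)-\delta)t}$ whenever $t\ge0$, $|\operatorname{Re}\theta-v|\le\delta$ and $|\operatorname{Im}\theta|\ge\epsilon$.*

*Proof.* Each measure $P_j(F_k(1)\in\cdot\,,\varphi_k(1)=j')$ has a nonzero absolutely continuous part, contributed by paths that visit two phases with different rates. By the Riemann–Lebesgue lemma and continuity, there is $q<1$ such that $|e^{T_k+\theta A_k}|\le q\,e^{T_k+vA_k}$ entrywise for $\operatorname{Re}\theta=v$ and $|\operatorname{Im}\theta|\ge\epsilon$. As $F_k(1)$ is bounded, this persists, with a larger $q<1$, for $\operatorname{Re}\theta$ close to $v$. Taking powers gives the claim. ∎

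## 3 Analysis for Buffer 1

Let $V_v(x,i)=e^{vx}h_1^v(i)$. By (2), the usual exponential change of measure for the first input has likelihood ratio

$$\frac{dP_w^v}{dP_w}\Big|_t=e^{-\psi(v)t-vB(t)}\,\frac{V_v(W(t))}{V_v(w)}.\tag{4}$$

Under $P^v$, the phase $\varphi_1$ is a Markov chain with the same possible transitions, and the mean drift of $X$ above $x^*$ is $\psi'(v)$. Taking $v=\min\{\theta,v^*\}$ and using $X,B\ge0$, we obtain

$$E_we^{-\theta B(t)}\le Ke^{\psi_*(\theta)t}\qquad(w\in\mathcal W,\ \theta\ge0,\ t\ge0).\tag{5}$$

Hence, for bounded $f$, the transform
$$u_f(\theta,s;w)=\int_0^\infty E_w\big[e^{st-\theta B(t)}f(W(t))\big]\,dt$$
is analytic in the domain $\operatorname{Re}\theta>0$, $\operatorname{Re}s<-\psi_*(\operatorname{Re}\theta)$. Here and below, we omit the subscript $f$ when $f=1$.

Let $\mathcal B=\{0,x^*\}\times\mathcal S_1$ be the set of boundary states. A boundary state is *sticky* if the net rate of Buffer 1 there is zero. If $W(0)$ is sticky, let $\sigma$ be the time of the first transition of $\varphi_1$. Otherwise, let $\sigma$ be the first $t>0$ with $X(t)\in\{0,x^*\}$. The rate $b$ is constant on $[0,\sigma)$. For $w\in\mathcal W$ and $w'\in\mathcal B$, define

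$$\Phi(\theta,s)_{ww'}=E_w\big[e^{s\sigma-\theta B(\sigma)};W(\sigma)=w'\big],\qquad \tau_f(\theta,s;w)=E_w\int_0^\sigma e^{st-\theta B(t)}f(W(t))\,dt .$$

A subscript $\mathcal B$ denotes restriction to $w\in\mathcal B$. The strong Markov property gives $u_f=\sum_{n\ge0}\Phi^n\tau_f$. For real arguments in the domain, $u<\infty$ and $\tau>0$, so the finite matrix $\Phi_{\mathcal B}$ has spectral radius less than one. The same follows for complex arguments by domination. Thus

$$u_f=\tau_f+\Phi\,(I-\Phi_{\mathcal B})^{-1}\tau_{f,\mathcal B}.\tag{6}$$

The terms of (6) are standard first passage quantities [10, 14]. At a sticky state, $\sigma$ is exponential. For $0<x<x^*$, the vector $\phi(x)=(\tau_f(\theta,s;x,i))_i$ solves the constant-coefficient system
$$(A_1-c_1I)\phi'+(T_1+(s-\theta c_2)I)\phi=-f,$$
with zero data at the states through which the band is left. The columns of $\Phi$ solve the homogeneous system with unit data.

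It remains to describe the rows in $\mathcal B_u=\{x^*\}\times\mathcal S_+$, where $\mathcal S_\pm=\{i:\pm(a_1(i)-c)>0\}$. There $B(\sigma)=0$, and the nonzero block of $\Phi$ is
$$\Psi(s)_{ii'}=E_{(x^*,i)}[e^{s\sigma};\varphi_1(\sigma)=i'],\qquad i\in\mathcal S_+,\ i'\in\mathcal S_-.$$
On $\mathcal B_u$ we have $\tau=(\Psi(s)\mathbf 1-\mathbf 1)/s$ for $s\neq0$.

For $0<v\le v^*$, the drift $\psi'(v)$ is nonpositive, so $\sigma$ is finite under $P^v$. By (4),

$$\Phi(\theta,s)_{ww'}=\frac{V_v(w)}{V_v(w')}\,E_w^v\big[e^{(s+\psi(v))\sigma-(\theta-v)B(\sigma)};W(\sigma)=w'\big].\tag{7}$$

We need two properties.

**(P1)** *For $w\in\mathcal W\setminus\mathcal B_u$, the functions $\Phi_{ww'}$ and $\tau(w)$ are analytic and uniformly bounded in a fixed neighbourhood of $(\eta,s_0)$.* Indeed, under $P^{v_0}_w$ the time $\sigma$ is either exponential or the exit time from a bounded band. The band is left within a fixed time with probability bounded away from zero, so $E_w^{v_0}e^{\delta\sigma}\le K$. Now apply (4) and (7), noting that $s_0+\psi(v_0)=0$ and $\eta\ge v_0$.

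**(P2)** *The chain of successive boundary states can reach every $(x^*,i)$ from every $w\in\mathcal W$.* If $a_1(i)>c_1$, let the buffer empty in a phase of minimal rate, move quickly to phase $i$, and stay there. If $a_1(i)<c_1$, let the level rise above $x^*$ in a phase of maximal rate, move quickly to phase $i$, and stay there.

Let $\Omega$ be the transition matrix of this chain on $\mathcal B$ under $P^{v_0}$. By (P2), its eigenvalue $1$ is algebraically simple, and its stationary vector $\omega$ is positive on $\{x^*\}\times\mathcal S_1$.

**Lemma 2.** *The matrix $\Psi(s)$ is analytic for $\operatorname{Re}s<s^*$. The function $\zeta\mapsto\Psi(s^*-\zeta^2)$, $\zeta\ge0$, extends analytically to a neighbourhood of $0$, and*
$$\Psi(s^*-\zeta^2)=\Psi(s^*)-\zeta\Psi_1+O(\zeta^2),\qquad \Psi_1\ge0,\quad\Psi_1\ne0 .$$

*Proof.* By (7) with $v=v^*$, the matrix $\Psi$ is continuous for $\operatorname{Re}s\le s^*$ and analytic in the interior.

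Put $\Delta=A_1-cI$ and $\Theta(s)=-\Delta^{-1}(T_1+sI)$. A number $v$ is an eigenvalue of $\Theta(s)$ exactly when $-s$ is an eigenvalue of $T_1+v\Delta$. On the line $\operatorname{Re}v=v^*$, the eigenvalues of $T_1+v\Delta$ have real part at most $-s^*$. By Lemma 1, the inequality is strict if $v\neq v^*$. So, for real $s<s^*$, no eigenvalue of $\Theta(s)$ lies on that line. Since $\Theta(s)/|s|\to\Delta^{-1}$ as $s\to-\infty$, exactly $|\mathcal S_-|$ eigenvalues lie to its left.

At $s=s^*$, the only eigenvalue on the line is $v^*$. Near $(v^*,s^*)$, the determinant of $T_1+v\Delta+sI$ is $\psi(v)+s$ times a nonvanishing analytic function. Hence $v^*$ is a double eigenvalue. For $s=s^*-\zeta^2$ it splits into $v(\zeta)$ and $v(-\zeta)$, where
$$v(\zeta)=v^*-\zeta\sqrt{2/\psi''(v^*)}+\cdots$$
is analytic. It follows that $\Theta(s^*)$ has $|\mathcal S_-|-1$ eigenvalues to the left of the line.

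The invariant subspace of this group of eigenvalues has a basis which is analytic in $s$ near $s^*$. Appending the column $h_1^{v(\zeta)}$ gives an analytic matrix $U(\zeta)$ of full column rank $|\mathcal S_-|$, with $\Theta U=U\Gamma$ for a square matrix $\Gamma$. For small $\zeta>0$, the spectrum of $\Gamma$ lies to the left of the line.

For such $\zeta$, the function $\phi(x)=Ue^{\Gamma x}$ satisfies $\Delta\phi'+(T_1+sI)\phi=0$. Thus row $\varphi_1(t)$ of $e^{st}\phi(X(t)-x^*)$, started in $\mathcal B_u$ and stopped at $\sigma$, is a martingale. As $\phi(x)=O(e^{v^*x})$, the event $\{\sigma>t\}$ contributes $O(e^{(s-s^*)t})$ to its mean. Letting $t\to\infty$ gives
$$U_+=\Psi(s)U_-,$$
where $U_\pm$ consists of the rows in $\mathcal S_\pm$. By continuity, this also holds at $\zeta=0$. Full column rank then forces $U_-(0)$ to be invertible, so $\Psi=U_+U_-^{-1}$ is analytic in $\zeta$. Monotonicity in $s$ gives $\Psi_1\ge0$.

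Differentiating at $\zeta=0$ gives $-\Psi_1U_-=U_+'-\Psi(s^*)U_-'$. The last column of $U'(0)$ is a nonzero multiple of $\dot h=\partial_vh_1^v|_{v=v^*}$. If $\Psi_1=0$, then $\dot h_+=\Psi(s^*)\dot h_-$, so $\dot h$ belongs to the range of $U(0)$. On that range, $v^*$ is an algebraically simple eigenvalue of $\Theta(s^*)$. But differentiating $(T_1+v\Delta)h_1^v=\psi(v)h_1^v$ gives $(\Theta(s^*)-v^*I)\dot h=h_1^{v^*}$, a contradiction. ∎

We now define the function that carries the asymptotic constant. With $\Phi$, $\tau$ and the right side of (6) evaluated at $(\eta,s_0)$, put

$$H_1=\begin{cases}\gamma\,\dfrac{-\psi'(\eta)}{\Lambda_2'(\eta)+\psi'(\eta)}\,V_\eta&\text{in case (i)},\\[2ex] \gamma\,\sqrt{\dfrac{\psi''(\eta)}{2\pi\Lambda_2'(\eta)}}\;V_\eta&\text{in case (ii)},\\[2ex] \sqrt{\dfrac{\Lambda_2'(\eta)}{4\pi}}\;\displaystyle\sum_{n\ge0}\Phi^nd&\text{in case (iii)}.\end{cases}\tag{8}$$

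In the first two cases,
$$\gamma=\frac{\sum_{w\in\mathcal B}\omega_w\,\tau(w)/V_\eta(w)}{\sum_{w\in\mathcal B}\omega_w\,E_w^\eta B(\sigma)} .$$
In the third, $d$ vanishes outside $\mathcal B_u$, and
$$d(x^*,i)=\sum_{i'\in\mathcal S_-}[\Psi_1]_{ii'}\big(u(x^*,i')+1/s^*\big),\qquad i\in\mathcal S_+ .$$

**Lemma 3.** *The function $H_1$ is positive and bounded on $\mathcal W$. Let $\hat u(\theta;w)=u(\theta,\Lambda_2(\theta);w)$ and $\zeta=\sqrt{\eta-\theta}$. Near $\theta=\eta$,*

1. *in case (i), $\hat u=H_1/(\eta-\theta)$ plus a function analytic in $\theta$;*
2. *in case (ii), $\hat u=\sqrt\pi H_1/\zeta$ plus a function analytic in $\zeta$;*
3. *in case (iii), $\hat u$ is analytic in $\zeta$, with derivative $-2\sqrt\pi H_1$ at $\zeta=0$.*

*The analytic terms are bounded on a fixed disc, uniformly in $w\in\mathcal W$.*

*Proof.* Set $s=\Lambda_2(\theta)$. In case (i), $s_0<s^*$, so $\Phi$ and $\tau$ are analytic in $\theta$. In the other cases,
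$$\sqrt{s^*-s}=\zeta\sqrt{\Lambda_2'(\eta)}+O(\zeta^3)$$
is analytic in $\zeta$, and so are $\Phi$ and $\tau$, by (P1) and Lemma 2. By (6), $\hat u$ is meromorphic in the relevant variable. The matrix inverted in (6) does not depend on $w$, so uniformity follows from (P1). It is therefore enough to examine real $\theta\uparrow\eta$.

*Cases (i) and (ii).* Let $v<\theta$ be the root of $\psi(v)=-\Lambda_2(\theta)$ in $(0,v^*)$. By (7), $\Phi_{\mathcal B}$ is conjugate, through $\operatorname{diag}(V_v)$, to the matrix
$$\widetilde\Omega_{ww'}=E_w^v[e^{-(\theta-v)B(\sigma)};W(\sigma)=w'],$$
which tends to $\Omega$. Let $\chi$ be its eigenvalue near $1$, with left eigenvector $\widetilde\omega\to\omega$ normalized by $\widetilde\omega\mathbf 1=1$. The rows in $\mathcal B_u$ sum to one, and (P1) applies to the others. Hence
$$1-\chi=\widetilde\omega(\mathbf 1-\widetilde\Omega\mathbf 1)\sim(\theta-v)\sum_w\omega_wE_w^\eta B(\sigma).$$
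The sum is finite by (P1) and positive by (P2). Since the eigenvalue is simple, $(1-\chi)(I-\widetilde\Omega)^{-1}\to\mathbf 1\omega$. Also, $\Phi(\eta,s_0)V_\eta=V_\eta$ on $\mathcal W$ by (7). Substituting in (6), we find
$$\hat u(\theta;w)\sim\gamma V_\eta(w)/(\theta-v).$$
Taylor expansion of $\psi(v)=-\Lambda_2(\theta)$ gives
$$\theta-v\sim(\eta-\theta)\frac{\Lambda_2'(\eta)+\psi'(\eta)}{-\psi'(\eta)}\quad\text{in case (i)},\qquad \theta-v\sim\zeta\sqrt{\frac{2\Lambda_2'(\eta)}{\psi''(\eta)}}\quad\text{in case (ii)}.$$
In case (i), $\psi'(\eta)<0$, and $\Lambda_2'(\eta)+\psi'(\eta)>0$ by convexity. So the pole is simple in both cases, with the stated positive coefficient.

*Case (iii).* By (7), $\Phi_{\mathcal B}(\eta,s^*)$ is conjugate to the substochastic matrix with entries $E_w^{v^*}[e^{-(\eta-v^*)B(\sigma)};W(\sigma)=w']$. Its rows $(x^*,i)$ with $a_1(i)<c_1$ sum to less than one, and they are accessible from every state. The spectral radius is therefore less than one, and $\hat u$ is analytic in $\zeta$.

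Differentiate $\hat u=\tau+\Phi\hat u$ at $\zeta=0$. Only the rows of $\Phi$ and $\tau$ in $\mathcal B_u$ have a nonzero derivative, and Lemma 2 gives
$$\hat u'=-\sqrt{\Lambda_2'(\eta)}\,d+\Phi\hat u'.$$
Thus $\hat u'=-2\sqrt\pi H_1$. Since $d\ge0$ and $d\ne0$, (P2) shows that $H_1>0$. ∎

## 4 Asymptotics for Buffer 2

For $z\in\mathcal Z$, define the occupation measure and its transform by
$$g_z(dy)=\int_0^\infty P_z(S(t)\in dy)\,dt,\qquad G_f(\theta;z)=\int_0^\infty E_z[e^{\theta S(t)}f(Z(t))]\,dt .$$
Independence of the inputs gives

$$G(\theta;w,j)=\int_0^\infty E_w[e^{-\theta B(t)}]\,[e^{(T_2+\theta A_2)t}\mathbf 1]_j\,dt .\tag{9}$$

By (3) and (5), the integrand decays exponentially for $0<\operatorname{Re}\theta<\eta$, uniformly on $\mathcal Z$.

Call $t$ a *downcrossing* of level $\ell$ if $S(t)=\ell$ and $r(Z(t))<0$. A decreasing linear piece of $S$ on $[t_1,t_2)$ contains one downcrossing of each level in $(S(t_2),S(t_1)]$. Let $D_y$ be the number of downcrossings of $-y$ before time $0$. Then $D_y$ is finite and right-continuous in $y$, and
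$$\{Y>y\}=\{D_y\ge1\}.$$
Let $D(t)$ be the number of downcrossings of level $S(t)$ strictly before $t$. The process $(Z(t),D(t))$ is stationary and $D(0)=D_0$. Define measures on $\mathcal Z$ by
$$\nu_k(dz)=E[r^-(Z(0));\,D_0=k,\ Z(0)\in dz],\qquad k\ge0 .$$
As $\{D_0=0\}=\{Y=0\}$, the measure $\nu_0$ records unused capacity. By flow balance, its total mass is $c-\bar a_1-\bar a_2>0$.

If $D_y>k$, exactly one downcrossing $t<0$ of $-y$ has $D(t)=k$, and otherwise none has. Changing variables on each decreasing piece, we get, for $\phi\ge0$,
$$\int_{\mathbb R}\phi(y)1\{D_y>k\}\,dy=\int_{-\infty}^0\phi(S(0)-S(t))\,r^-(Z(t))\,1\{D(t)=k\}\,dt .$$
The variable $D(t)$ depends only on the past of $Z$ at time $t$. Taking expectations and using the Markov property at $t$ yields

$$P(D_y>k)\,dy=\int\nu_k(dz)\,g_z(dy).\tag{10}$$

**Theorem 1.** *Assume (A1)–(A3). Let $H(w,j)=H_1(w)h_2^\eta(j)$ and $C=\int H\,d\nu_0$. Then $0<C<\infty$, and*
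$$P(Y>y)\sim C\,y^{-\kappa}e^{-\eta y}\qquad\text{as }y\to\infty .$$
*In case (i), the relative error is $O(e^{-\delta y})$ for some $\delta>0$. In cases (ii) and (iii), there are constants $C_1,C_2,\dots$ such that, for every $n$,*
$$P(Y>y)=y^{-\kappa}e^{-\eta y}\Big(C+\sum_{l=1}^nC_ly^{-l}+O(y^{-n-1})\Big).$$

*Proof.* The function $H$ is positive and bounded and $\nu_0\neq0$, so $0<C<\infty$.

*Continuation of $G$.* For $\theta$ near $\eta$,
$$e^{(T_2+\theta A_2)t}\mathbf 1=e^{\Lambda_2(\theta)t}h_2^\theta+O(e^{(s_0-\delta)t}).$$
By (5) and (9), $G(\theta;w,j)-h_2^\theta(j)\hat u(\theta;w)$ is analytic and uniformly bounded near $\eta$. So Lemma 3 describes $G$ there, with $H$ in place of $H_1$.

For $|\operatorname{Im}\theta|$ bounded away from zero and $\operatorname{Re}\theta$ close enough to $\eta$, Lemma 1 and (5) show that (9) converges uniformly. Consequently, for a $\delta>0$ which we now fix, $G$ continues analytically to the strip $\eta/2\le\operatorname{Re}\theta\le\eta+\delta$, with the point $\eta$ removed in case (i) and the segment $[\eta,\eta+\delta]$ removed otherwise. Outside any neighbourhood of $\eta$ it is bounded, uniformly in $z\in\mathcal Z$.

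*Inversion.* For $0<\epsilon\le1$, let $\rho_\epsilon$ be the triangular probability density on $[0,2\epsilon]$. Its Laplace transform is $\hat\rho_\epsilon(\theta)=((1-e^{-\epsilon\theta})/(\epsilon\theta))^2$. Fourier inversion and Fubini's theorem give
$$\int\rho_\epsilon(y'-y)\,g_z(dy')=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\theta=\eta/2}e^{-\theta y}\hat\rho_\epsilon(\theta)G(\theta;z)\,d\theta .$$
Since $|\hat\rho_\epsilon(\theta)|\le4|\epsilon\theta|^{-2}$, we may move the contour to $\operatorname{Re}\theta=\eta+\delta$. In cases (ii) and (iii), the singularity at $\eta$ is integrable. Uniformly in $z$, $\epsilon$ and $y\ge0$, we obtain

$$\int\rho_\epsilon(y'-y)\,g_z(dy')=I_z(y,\epsilon)+O(\epsilon^{-2}e^{-(\eta+\delta)y}).\tag{11}$$

Here $I_z(y,\epsilon)=H(z)\hat\rho_\epsilon(\eta)e^{-\eta y}$ in case (i), and otherwise
$$I_z(y,\epsilon)=\frac1\pi\int_0^\delta e^{-(\eta+t)y}\hat\rho_\epsilon(\eta+t)\operatorname{Im}G(\eta+t+\mathrm i0;z)\,dt .$$
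On the upper side of the cut, $\zeta=-\mathrm i\sqrt t$. The coefficients of $G$ in powers of $\zeta$ are real, so $\operatorname{Im}G$ is a convergent series in odd powers of $\sqrt t$. Its first term is $\sqrt\pi H(z)t^{-1/2}$ in case (ii) and $2\sqrt\pi H(z)t^{1/2}$ in case (iii).

*Removal of the smoothing.* Integrate (11) against $\nu_0$. By (10), the left side becomes $\int\rho_\epsilon(y'-y)P(Y>y')\,dy'$. By monotonicity, $P(Y>y)$ lies between the values of this integral at $y$ and at $y-2\epsilon$.

Choose $\epsilon=e^{-\delta y/3}$. On $[\eta,\eta+\delta]$, both $\hat\rho_\epsilon(\theta)$ and $e^{2\epsilon\theta}$ equal $1+O(\epsilon)$. With the convention $\hat\rho_0=1$, it follows that
$$P(Y>y)=\int\nu_0(dz)\,I_z(y,0)+O(e^{-(\eta+\delta/3)y}).$$
This is the claim in case (i). In the other cases, Watson's lemma gives the expansion, and $\Gamma(1/2)=2\Gamma(3/2)=\sqrt\pi$ identifies the leading coefficient as $C$. ∎

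By (3), neither $\eta$ nor $\kappa$ depends on $x^*$ or on the split of $c$. Theorem 1 also shows that bounds of the form (1), with positive finite constants, exist precisely in case (i).

We record one more consequence of the proof. With $\epsilon=1$, (11) gives $g_z([y-1,y+1])\le Ky^{-\kappa}e^{-\eta y}$ for large $y$, uniformly in $z$. For bounded $y$, we use $\sup_zG(\eta/2;z)<\infty$. Together with Theorem 1, this yields

$$\sup_{z\in\mathcal Z}g_z([y-1,y+1])\le K\,P(Y>y)\qquad(y\ge0).\tag{12}$$

## 5 Bounds for Buffer 2

The constant $C$ involves $\nu_0$, which depends on the unknown distribution of Buffer 2. We eliminate it by means of the moments of $D_y$. The first step is to show that, given an overflow, the number of downcrossings has a geometric tail, uniformly in the level.

**Lemma 4.** *There are $K<\infty$ and $q_0<1$ such that, for all $y\ge0$ and $k\ge0$,*
$$P(D_y>k)\le Kq_0^k\,P(Y>y),\qquad \nu_k(\mathcal Z)\le Kq_0^k .$$

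*Proof.* Let $J(t)$ be the number of transitions of $(\varphi_1,\varphi_2)$ in $(0,t]$. Define the stopping time
$$\xi_k=\inf\{t\ge0:\ J(t)\ge k/2-1,\ -1\le S(t)\le0,\ X(t)\le x^*\}.$$
Between two transitions, $X$ is monotone and $S$ has at most two decreasing linear pieces. So, if some level in $[-1,0]$ has more than $k$ downcrossings in $[0,t]$, then $\xi_k\le t$.

For any $\epsilon>0$,
$$P_z(\xi_k<\infty)\le P_z\big(J(\epsilon k)\ge k/2-1\big)+P_z\Big(\sup_{t\ge\epsilon k}S(t)\ge-1\Big).$$
The process $J$ is dominated by a Poisson process, so the first term decays geometrically in $k$ if $\epsilon$ is small. For the second term, $E_ze^{\eta S(t)/2}\le Ke^{-\delta t}$ and $S$ has bounded slopes. Markov's inequality at integer times and a union bound show that it also decays geometrically. Hence
$$\sup_{z\in\mathcal Z}P_z(\xi_k<\infty)\le Kq_0^k .$$

Suppose that $D_y>k$, and let $y'\in(y-1,y)$. Level $-y'$ has a first downcrossing $t<0$, and $D(t)=0$. Before $t$, we have $S\ge-y'>-y$. So all the downcrossings counted by $D_y$ lie in $(t,0)$, at a level within distance one below $S(t)$. For the process restarted at $t$, therefore, $\xi_k\le-t$.

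Integrating over $y'$ and changing variables as in the proof of (10), we find
$$P(D_y>k)\le\int\nu_0(dz)\int_0^\infty P_z\big(y-1<S(t)<y,\ \xi_k\le t\big)\,dt .$$
At time $\xi_k$ we have $Z\in\mathcal Z$ and $S\in[-1,0]$. By the strong Markov property, the right side is at most
$$Kq_0^k\sup_{z\in\mathcal Z}g_z([y-1,y+1]),$$
and (12) gives the first claim. The second follows from $\nu_k(\mathcal Z)\le cP(D_0\ge k)$. ∎

Next we compute the moments. On $\{z:r(z)<0\}$, define the kernel $M$ by
$$Mf(z)=E_z\sum_{t>0:\ t\text{ a downcrossing of }0}f(Z(t)).$$
It is bounded, by the estimate on $\xi_k$. It involves no reflection of Buffer 2, and can be recovered from (6) as follows.

For $0<\operatorname{Re}\theta<\eta$, the spectrum of $T_2+\theta A_2$ lies in the half-plane $\operatorname{Re}s<-\psi_*(\operatorname{Re}\theta)$. Take a contour around the spectrum within that half-plane. Cauchy's formula for the matrix exponential gives

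$$G_f(\theta;w,j)=\sum_{j'}\frac1{2\pi\mathrm i}\oint[(sI-T_2-\theta A_2)^{-1}]_{jj'}\;u_{f(\cdot,j')}(\theta,s;w)\,ds,\tag{13}$$

which is a finite sum of residues. For $f$ bounded and continuous in $x$, we claim that

$$f(z)+Mf(z)=\lim_{\lambda\to\infty}\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\theta=\eta/2}\Big(\frac\lambda{\lambda-\theta}\Big)^2G_{r^-f}(\theta;z)\,d\theta .\tag{14}$$

To see this, let $n_f(\ell)$ be the expected sum of $f(Z(t))$ over the downcrossings $t\ge0$ of level $\ell$. A change of variables gives $\int e^{\theta\ell}n_f(\ell)\,d\ell=G_{r^-f}(\theta;z)$. For $\lambda>\eta/2$, the expression under the limit in (14) is therefore
$$\int_{-\infty}^0\lambda^2|\ell|e^{\lambda\ell}n_f(\ell)\,d\ell .$$
The sum defining $n_f$ is pathwise left-continuous in $\ell$. For $\ell\in[-1,0]$, it is dominated by an integrable variable, by the estimate on $\xi_k$. Hence the limit is $n_f(0)=f(z)+Mf(z)$. Continuous test functions determine a measure, so (14) determines $M$.

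Let $\mu(dz)=r^-(z)P(Z(0)\in dz)$. This measure involves only the stationary vector of $T_2$ and the stationary distribution of the single level-dependent buffer $W$, which is computed as in [14, Section 3].

**Lemma 5.** *For $l\ge0$, we have $\sum_k\binom kl\nu_k=\mu M^l$.*

*Proof.* Denote the left side by $\mu_l$, so that $\mu_0=\mu$. Write $t'\prec t$ if $t'<t$ are downcrossings of the same level. For a downcrossing $t$, the values $D(t')$ with $t'\prec t$ are $0,1,\dots,D(t)-1$. Thus
$$\binom{D(t)}{l+1}=\sum_{t'\prec t}\binom{D(t')}l .$$
For intervals $I,I'$ and $f\ge0$,
$$\int_Ir^-(Z(t))f(Z(t))\sum_{t'\in I',\,t'\prec t}\binom{D(t')}l\,dt=\int_{I'}r^-(Z(t'))\binom{D(t')}l\sum_{t\in I,\,t'\prec t}f(Z(t))\,dt',$$
because both sides are the integral, over all levels, of the same sum over pairs of downcrossings.

Take $I=[0,1)$ and $I'=[-n,-n+1)$, take expectations, and sum over $n\ge0$. The left side gives $\int f\,d\mu_{l+1}$. On the right, shift time by $n$ in the $n$th term. The sum becomes
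$$E\int_0^1r^-(Z(t'))\binom{D(t')}l\sum_{t:\,t'\prec t}f(Z(t))\,dt',$$
which is $\int Mf\,d\mu_l$ by the Markov property. Hence $\mu_{l+1}=\mu_lM$. ∎

Consider the two sequences
$$p_k(y)=P(D_y>k),\qquad p_k^H=\int H\,d\nu_k,\qquad k\ge0 .$$
Their initial terms are $P(Y>y)$ and $C$. Put $m_l(y)=\sum_k\binom klp_k(y)=E\binom{D_y}{l+1}$. By (10) and Lemma 5, for $0<\operatorname{Re}\theta<\eta$,

$$\int_{\mathbb R}e^{\theta y}m_l(y)\,dy=\int\mu M^l(dz)\,G(\theta;z),\qquad\sum_k\binom klp_k^H=\int\mu M^l(dz)\,H(z).\tag{15}$$

The function $m_l$ is right-continuous on $[0,\infty)$, since $D_y$ is right-continuous and Lemma 4 gives uniform integrability. So (15) determines $m_l(y)$ for every $y\ge0$. The right sides of (15) do not involve the distribution of Buffer 2.

For a nonnegative sequence $p$ with finite moments, define
$$\underline L_n(p)=\sup_Q\sum_{k\ge0}(1-k)Q(k)^2p_k,\qquad\overline L_n(p)=\inf_Q\sum_{k\ge0}Q(k)^2p_k,$$
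where $Q$ ranges over real polynomials of degree at most $n$ with $Q(0)=1$. These are quadratic problems in $n$ unknowns, whose coefficients are linear in the binomial moments of $p$ of orders $0,\dots,2n+1$. Explicitly, with $e_l=\sum_kk^lp_k$, the Schur complement formula gives
$$\overline L_n(p)=\frac{\det(e_{i+j})_{0\le i,j\le n}}{\det(e_{i+j})_{1\le i,j\le n}},\qquad \underline L_n(p)=\frac{\det(e_{i+j}-e_{i+j+1})_{0\le i,j\le n}}{\det(e_{i+j}-e_{i+j+1})_{1\le i,j\le n}},$$
whenever the denominators are nonzero.

**Theorem 2.** *Assume (A1)–(A3). For all $n\ge0$ and $y\ge0$,*
$$\underline L_n(p(y))\le P(Y>y)\le\overline L_n(p(y)),\qquad \underline L_n(p^H)\le C\le\overline L_n(p^H).$$
*The bounds are determined by (15) with $l\le2n+1$, and they improve monotonically with $n$. There are $K<\infty$ and $q<1$, depending only on the model, such that*
$$\sup_{y\ge0}\frac{\overline L_n(p(y))-\underline L_n(p(y))}{P(Y>y)}\le Kq^n,\qquad\overline L_n(p^H)-\underline L_n(p^H)\le Kq^n .$$

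*Proof.* For every admissible $Q$ and every integer $k\ge0$,
$$(1-k)Q(k)^2\le1\{k=0\}\le Q(k)^2.$$
This gives $\underline L_n(p)\le p_0\le\overline L_n(p)$. Monotonicity holds because the class of polynomials grows with $n$.

Fix $q\in(q_0,1)$. By Lemma 4 and the boundedness of $H$, the sequences $p(y)$ and $p^H$ satisfy $kp_k\le Kq^{k-1}p_0$ for $k\ge1$, with $K$ independent of $y$. The Meixner polynomials
$$\mathcal M_n(x)=\sum_{l=0}^n\binom nl\binom xl(1-1/q)^l$$
satisfy $\sum_{x\ge0}q^x\mathcal M_n(x)^2=q^{-n}/(1-q)$ [13, Section 9.10]. By the binomial theorem, $\mathcal M_n(-1)=q^{-n}$. So $Q(k)=q^n\mathcal M_n(k-1)$ is admissible, and using it in both problems gives
$$\overline L_n(p)-\underline L_n(p)\le\sum_{k\ge1}kQ(k)^2p_k\le Kp_0\,q^{2n}\sum_{x\ge0}q^x\mathcal M_n(x)^2=\frac{Kq^n}{1-q}\,p_0 .\qquad∎$$

We have not evaluated $K$ and $q$. They are not needed to form the bounds, and the gap between the two bounds certifies the accuracy at each $n$.

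## 6 ON-OFF inputs

In the model of [14], Buffer $k$ has $N$ sources, each of which switches on at rate $\beta_k$, switches off at rate $\alpha_k$, and emits at rate $R_k$ while on. Here
$$\Lambda_k(v)=\frac N2\Big(R_kv-\alpha_k-\beta_k+\sqrt{(R_kv-\alpha_k-\beta_k)^2+4\beta_kR_kv}\Big),$$
and its inverse is
$$\Lambda_k^{-1}(s)=\frac s{NR_k}\cdot\frac{s+N(\alpha_k+\beta_k)}{s+N\beta_k},\qquad s\ge0 .$$
Put $\varrho=c/(NR_1)<1$ and $t=\beta_1+\Lambda_1(v)/N$. Then
$$R_1v=t+\alpha_1-\beta_1-\frac{\alpha_1\beta_1}t,\qquad \frac{\psi(v)}N=(1-\varrho)(t-\beta_1)+\varrho\alpha_1\Big(\frac{\beta_1}t-1\Big).$$
Minimizing over $t$ gives
$$s^*=N\Big(\sqrt{\alpha_1\varrho}-\sqrt{\beta_1(1-\varrho)}\Big)^2,\qquad v^*=\frac1{R_1}\Big(\alpha_1-\beta_1+\frac{(2\varrho-1)\sqrt{\alpha_1\beta_1}}{\sqrt{\varrho(1-\varrho)}}\Big).$$
Case (i), (ii) or (iii) holds according as $\Lambda_2^{-1}(s^*)$ is less than, equal to, or greater than $v^*$. In the last two cases, $\eta=\Lambda_2^{-1}(s^*)$.

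In our notation, the effective bandwidth $\mathsf{eb}_c(v)$ of the compensating source in [14] is the value for which $\Phi_{\mathcal B}(v,v(c-\mathsf{eb}_c(v)))$ has spectral radius one. By (7), it equals $\Lambda_1(v)/v$ for $v\le v^*$, so in case (i) our $\eta$ is the exponent of [14]. For $v>v^*$, the argument used for case (iii) in Lemma 3 shows that the spectral radius of $\Phi_{\mathcal B}(v,s)$ stays below one up to the branch point $s=s^*$. This is why the effective bandwidth equation does not capture case (iii).

For an example, take $N=1$, $R_1=R_2=2$, $c_1=c_2=1/2$, $\alpha_1=9$, $\beta_1=\beta_2=1$, and any $x^*>0$. The standing assumptions of [14] hold for $\alpha_2>3/2$. We find $v^*=4$, $s^*=2$ and $\Lambda_2^{-1}(s^*)=1+\alpha_2/3$, so case (iii) holds for every $\alpha_2>9$.

**Table 1.** The tail of Buffer 2 in three scenarios.

| $\alpha_2$ | Case | $P(Y>y)$ as $y\to\infty$ |
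|---|---|---|
| $4.05$ | (i) | $\sim C\,e^{-1.75y}$ |
| $9$ | (ii) | $\sim C\,y^{-1/2}e^{-4y}$ |
| $12$ | (iii) | $\sim C\,y^{-3/2}e^{-5y}$ |

The second row shows that a polynomial factor can appear even when the two buffers have identical sources.
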